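# Subset Selection for Linear Regression under Matroid Measurement Constraints: 4p + 1 Extra Measurements Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Yu and Singh gave a polynomial-time method for choosing $k$ data points in a $p$-variable linear regression whose risk is within a factor $1+\epsilon$ of the minimax risk once $k=\Omega(p^2/\epsilon)$. Later work lowered this requirement to $k=\Omega(p/\epsilon)$. We prove guarantees linear in $p$ when the single budget $k$ is replaced by an arbitrary matroid constraint. Our first algorithm selects a feasible set and at most $4p+1$ further measurements, and its risk is no larger than that of any procedure obeying the constraint. The order is optimal: with $cp$ further measurements, for a small constant $c$, even exponential approximation factors are NP-hard to achieve. Our second algorithm obeys the constraint and solves no convex program. Its approximation factor is $1+(4p+1)/(\kappa-4p-1)$ whenever all sets of $\kappa>4p+1$ measurements are feasible. Both algorithms are deterministic, allow vector-valued measurements, and need no assumption on conditioning or general position.

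**Keywords:** experimental design, A-optimality, matroids, exchange algorithms

## 1 Introduction

Consider $n$ candidate measurements of an unknown vector $\beta\in\mathbb R^p$,

$$y_i=X_i\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the matrices $X_i$ are known and all noise coordinates are independent $\mathcal N(0,\sigma^2)$. In ordinary regression each $X_i$ is a single row, but we allow any number of rows. Only some of the measurements can be made, and we want to choose them so that $\beta$ is estimated accurately.

Wang, Yu and Singh [16] studied the case in which any $k$ rows may be measured. Under a general position assumption, their Theorem 3.3 gives the approximation factor $1+\frac{p(p+1)}{2(k-p+1)}$ relative to a convex relaxation. Many measurement constraints, however, are not described by one number:

- **Quotas:** each site has its own budget, as does each region containing several sites.
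- **One setting per unit:** each specimen can be tested under only one of several conditions.
- **Scheduling:** each measurement needs its own time slot and is available only in certain slots.

In each example the feasible sets are the independent sets of a matroid. Bansal and Xu [3] recently showed that even partition matroids admit no reasonable approximation factor unless $\mathrm P=\mathrm{NP}$. We show that $O(p)$ measurements of spare capacity remove this obstacle completely. Our main results are as follows.

1. Under **any matroid**, a feasible set together with **$4p+1$ extra measurements** attains the value of the convex relaxation with **no loss** (Theorem 3.3). This number is a total, however many quotas there are and however small they are.
2. With **no extra measurements**, a combinatorial exchange algorithm attains the factor $1+\epsilon$ if all sets of $\kappa\ge(4p+1)(1+1/\epsilon)$ measurements are feasible (Theorem 3.4). The setting of [16] is the case $\kappa=k$.
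3. Unless $\mathrm P=\mathrm{NP}$, **$\Omega(p)$ extra measurements are necessary** for even an exponential factor (Proposition 4.2). For an intersection of two matroids, matching the relaxation can require $\Omega(p^2)$ of them (Proposition 4.3).

Table 1 compares these results with earlier ones. For a single budget and single rows, the order $p/\epsilon$ is already known [10]. What Theorem 3.4 adds in that case is a deterministic algorithm that needs neither a relaxation nor a conditioning assumption. We do not claim that the constant $4$ is optimal.

**Table 1:** Guarantees for A-optimal selection without replacement.

| Algorithm | Constraint | Factor | Extra measurements | Condition |
|---|---|---|---|---|
| Relaxation + greedy removal [16] | budget $k$ | $1+\epsilon$ | 0 | $k=\Omega(p^2/\epsilon)$ |
| Regret minimization [1] | budget $k$ | $1+\epsilon$ | 0 | $k=\Omega(p/\epsilon^2)$ |
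| Proportional volume sampling [13] | budget $k$ | $1+\epsilon$ | 0 | $k=\Omega(p/\epsilon+\epsilon^{-2}\log\epsilon^{-1})$ |
| Randomized exchange [10] | budget $k$ | $1+\epsilon$ | 0 | $k=\Omega(p/\epsilon)$ |
| Enumeration + rounding [4] | matroid | $1+\epsilon$ | 0 | $p,\epsilon$ constant |
| Sparse relaxed optimum (implicit in [11, 16]) | matroid | $1$ | $O(p^2)$ | none |
| **Theorem 3.3** | matroid | $1$ | $4p+1$ | none |
| **Theorem 3.4** | matroid | $1+\epsilon$ | 0 | $\kappa\ge(4p+1)(1+1/\epsilon)$ |

### 1.1 Related work

**Design under a single budget.** The algorithm of [16] applies the greedy removal procedure of Avron and Boutsidis [2] to the support of a relaxed optimum. Allen-Zhu, Li, Singh and Wang [1] obtained a linear dependence on $p$. When repetitions are allowed, Nikolov, Singh and Tantipongpipat [13] showed that the integrality gap is exactly $k/(k-p+1)$.

The closest work to ours is that of Lau and Zhou [10]. They reach $k=\Omega(p/\epsilon)$ without repetitions, and they also treat knapsack constraints, provided each one has room for $\Omega(p/\epsilon)$ items. This excludes small quotas and does not cover general matroids.

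**Design under matroid constraints.** Most positive results concern the determinant criterion. Madan, Nikolov, Singh and Tantipongpipat [11] work with relaxed optima that have $O(p^2)$ fractional coordinates. The same dimension count applies to A-optimality, and rounding those coordinates up gives the $O(p^2)$ entry in Table 1. Brown, Laddha and Singh [4] give an approximation scheme in constant dimension. The hardness result of [3] reduces from three-dimensional matching. Our Proposition 4.2 follows that idea and uses a gap version of the problem.

**Exchange algorithms.** Exchange methods go back to Fedorov [8]. Madan, Singh, Tantipongpipat and Xie [12] analyzed them for the determinant, and showed that local optima of the A-criterion can be arbitrarily bad. They repaired this when repetitions are allowed. Without repetitions, [10] gives a guarantee when some near-optimal design is well conditioned.

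We use several existing ideas. Exchange bounds with denominators $1\pm2\tau$ appear in [1, 10], and Lemma A.3 adapts the determinant analysis of [10, 12]. Integration over level sets comes from the analysis of the matroid greedy algorithm [7]. Minimizing a ratio through weighted sums is Dinkelbach's method [6], and compound design criteria are classical [5]. Our contribution is to show that additive slack in the rank constraints pays for the second-order cost of exchanges, and to give two potentials that keep the search away from bad local optima.

## 2 Problem setup and preliminaries

### 2.1 Subset selection model and minimax formulation

Let $\mathcal M$ be a matroid on $[n]$ with rank function $r$ and rank $k=r([n])$; see [14] for standard facts. We assume that every singleton is independent. Write

$$A_i=X_i^\top X_i,\qquad \Sigma(\pi)=\sum_{i}\pi_iA_i,\qquad \Sigma_S=\sum_{i\in S}A_i,\qquad \pi(E)=\sum_{i\in E}\pi_i,$$

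and assume $\Sigma_{[n]}\succ0$.

**Definition 2.1** (Matroid selection model). *A procedure sees $X_1,\dots,X_n$, chooses an independent set $S$ of $\mathcal M$, possibly at random, observes $(y_i)_{i\in S}$, and outputs an estimate $\hat\beta$. The class of such procedures is denoted $\mathcal A(\mathcal M)$.*

The without replacement model of [16] is the uniform matroid of rank $k$. Their with replacement model is obtained by listing every measurement $k$ times.

Fix a nonzero matrix $W\succeq0$. Our benchmark is the minimax risk

$$R^*(\mathcal M)=\inf_{\mathcal A(\mathcal M)}\ \sup_{\beta\in\mathbb R^p}\ \mathbb E\big[(\hat\beta-\beta)^\top W(\hat\beta-\beta)\big].$$

The choice $W=I$ gives the mean-square estimation error. The choice $W=Z^\top Z$ gives the prediction error on a test matrix $Z$.

### 2.2 Combinatorial optimality criterion

Define

$$f(\pi)=\operatorname{tr}\big[W\Sigma(\pi)^{-1}\big],\qquad f(S)=\operatorname{tr}\big[W\Sigma_S^{-1}\big],$$

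with value $+\infty$ when the matrix is singular. If $\Sigma_S\succ0$, ordinary least squares (OLS) on $S$ has risk $\sigma^2f(S)$ for every $\beta$.

An *exchange* at a basis $S$ is a pair $i\in S$, $j\notin S$ such that $S-i+j$ is a basis. For fixed $j\notin S$, the elements $i$ for which $(i,j)$ is an exchange form, together with $j$, the unique circuit in $S+j$.

Running times refer to rational input and an independence oracle for $\mathcal M$. Determinants and traces of inverses of the matrices $\Sigma_S$ then have polynomial bit length, uniformly in $S$. We write $2^{\pm\mathrm{poly}}$ for the resulting bounds on their sizes and on their nonzero differences.

## 3 Main results

We first give the relaxation against which all guarantees are measured, and then the two algorithms. Proofs are in Appendix A.

### 3.1 Continuous relaxation

Let $P=\{\pi\ge0:\pi(E)\le r(E)\text{ for all }E\subseteq[n]\}$. This is the convex hull of the indicator vectors of independent sets [7]. Put

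$$f_{\rm opt}=\inf_{\pi\in P}f(\pi). \tag{2}$$

The lower bound of [16, Theorem 3.1] carries over by a standard Bayesian argument.

**Proposition 3.1.** $R^*(\mathcal M)\ge\sigma^2f_{\rm opt}$.

### 3.2 The lossless post-processing procedure

**Definition 3.1** (Slack). *A vector $\pi\in[0,1]^n$ has slack $s\ge0$ in $\mathcal M$ if $\pi(E)\le r(E)-s$ for every dependent set $E$.*

Given $\pi$ with $\Sigma(\pi)\succ0$, define

$$h(S)=\operatorname{tr}\big[\Sigma(\pi)\Sigma_S^{-1}\big],\qquad K=p+\tfrac14 .$$

The quantity $h(S)$ is large when $S$ carries much less information than $\pi$ in some direction.

> **Algorithm 1** The lossless post-processing procedure
>
> 1. **Input:** $A_1,\dots,A_n$, $W$, $\mathcal M$, and $\pi$ with slack $4p+\frac12$. If $[n]$ is independent, output $[n]$.
> 2. **Initialization:** starting from $S=\emptyset$, add elements that raise the rank of $\Sigma_S$ until $\Sigma_S\succ0$. Extend $S$ to a basis.
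> 3. **Warm-up:** while $h(S)\ge K$, make the exchange that maximizes $\det\Sigma_{S-i+j}$.
> 4. **Descent:** while $f(S)>f(\pi)$, set
> $$\lambda=\frac{f(S)-f(\pi)}{K-h(S)}$$
> and make the exchange that minimizes $f(S-i+j)+\lambda\,h(S-i+j)$.
> 5. **Output:** $S$.

**Theorem 3.2.** *Let $\mathcal M$ be any matroid. Suppose $\pi$ has slack $4p+\frac12$ and $\Sigma(\pi)\succ0$. Then Algorithm 1 outputs a basis $S$ with*

$$\operatorname{tr}\big[W\Sigma_S^{-1}\big]\le\operatorname{tr}\big[W\Sigma(\pi)^{-1}\big].$$

*On rational input it runs in polynomial time.*

The proof shows that, as long as $h(S)<K$, every criterion of the form $\operatorname{tr}[V\Sigma_S^{-1}]$ with $V\succeq0$ has an exchange that closes a $1/k$ fraction of its gap to $\pi$. Descending on $f$ alone could leave this region. The weight $\lambda$ prevents that, and it decreases geometrically.

Every point of $P$ has slack $s$ in the matroid that permits $s$ extra measurements. This leads to our main theorem.

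**Theorem 3.3.** *For any matroid $\mathcal M$, a deterministic polynomial-time algorithm finds a set $\hat S$, consisting of an independent set and at most $4p+1$ further elements, such that*

$$f(\hat S)\le f_{\rm opt}.$$

*In particular, for every $\beta$ the risk of OLS on $\hat S$ is at most $R^*(\mathcal M)$.*

### 3.3 The compound exchange procedure

We now allow no extra measurements. Suppose we know an integer $\kappa>4p+1$ such that every set of at most $\kappa$ elements is independent. For nested quotas one can take the smallest quota. The next algorithm is Fedorov's exchange method, applied to a product of powers of the A- and D-criteria.

> **Algorithm 2** The compound exchange procedure
>
> 1. **Input:** $A_1,\dots,A_n$, $W$, $\mathcal M$ and $\kappa$. If $[n]$ is independent, output $[n]$.
> 2. **Initialization:** as in Algorithm 1.
> 3. **Exchange:** let
> $$\Psi(S)=\frac{f(S)^{\kappa-4p-1}}{(\det\Sigma_S)^2}.$$
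> While some exchange divides $\Psi$ by more than $1+\frac1{2k}$, make it.
> 4. **Output:** $S$.

**Theorem 3.4.** *Algorithm 2 runs in polynomial time and outputs a basis $\hat S$ with*

$$f(\hat S)\le\Big(1+\frac{4p+1}{\kappa-4p-1}\Big)f_{\rm opt}.$$

*Hence, if $\kappa\ge(4p+1)(1+1/\epsilon)$, the risk of OLS on $\hat S$ is at most $(1+\epsilon)R^*(\mathcal M)$.*

The order $p/\kappa$ cannot be improved relative to $f_{\rm opt}$, since the uniform matroid already has integrality gap at least $\kappa/(\kappa-p+1)$ [13, Corollary 1.6].

## 4 Discussions

### 4.1 Extension to other criteria

With more slack, the same method controls the whole information matrix.

**Theorem 4.1.** *Let $\epsilon\in(0,1)$. Suppose $\pi$ has slack $18p/\epsilon$ and $\Sigma(\pi)\succ0$. Then a basis $S$ with $\Sigma_S\succeq(1-\epsilon)\Sigma(\pi)$ can be found deterministically, in time polynomial in the input length and $1/\epsilon$.*

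This covers every monotone homogeneous criterion, including E- and G-optimality. For $\pi\in P$, it applies if $\lceil18p/\epsilon\rceil$ extra measurements are allowed. If $\kappa\ge18p/\epsilon^2$, it applies to $(1-\epsilon)\pi$ with no extra measurements. Up to constants, this extends the rounding theorem of [1] from the uniform matroid to all matroids.

### 4.2 On the number of extra measurements

The next result shows that the order $p$ in Theorem 3.3 is needed by every efficient algorithm, even when the benchmark is the best independent set.

**Proposition 4.2.** *There is a constant $c>0$ with the following property. Unless $\mathrm P=\mathrm{NP}$, for no polynomial $q$ is there a polynomial-time algorithm that always outputs an independent set plus at most $cp$ elements whose union $\hat S$ satisfies*

$$f(\hat S)\le 2^{q(p)}\min_{S\text{ independent}}f(S).$$

*This holds for $W=I$, single rows, and partition matroids with two parts in which every set of $p/3$ elements is independent.*

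The last clause shows that Theorem 3.4 also needs a condition of the form $\kappa=\Omega(p)$.

The matroid structure matters as well. Bipartite matchings are the common independent sets of two partition matroids, and for them the dependence on $p$ becomes quadratic.

**Proposition 4.3.** *For every $p\ge2$ there is an instance with $W=I$, single rows indexed by the edges of a bipartite graph, and an average $\pi$ of two perfect matchings, such that the following holds. Every set $S$ consisting of a matching and at most $p(p-1)/8$ further edges has $f(S)>f(\pi)$.*

Finally, the number $4p+1$ in Theorem 3.3 cannot be replaced by anything below $p-1$. For the rows of $I_p$ and the uniform matroid of rank one, $f_{\rm opt}$ is finite, while $f(S)$ is finite only if $S$ contains all $p$ rows.

**Open question 1.** *Do $p-1$ extra measurements suffice for every matroid?*

## References

[1] Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Mathematical Programming*, 186:439–478, 2021.

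[2] H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM Journal on Matrix Analysis and Applications*, 34(4):1464–1499, 2013.

[3] N. Bansal and Y. Xu. Hardness of A/E-design under partition constraints. *arXiv:2608.05468*, 2026.

[4] A. Brown, A. Laddha, and M. Singh. Maximizing the minimum eigenvalue in constant dimension. *arXiv preprint*, 2024.

[5] R. D. Cook and W. K. Wong. On the equivalence of constrained and compound optimal designs. *Journal of the American Statistical Association*, 89:687–692, 1994.

[6] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13(7):492–498, 1967.

[7] J. Edmonds. Matroids and the greedy algorithm. *Mathematical Programming*, 1:127–136, 1971.

[8] V. V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.

[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

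[10] L. C. Lau and H. Zhou. A local search framework for experimental design. *SIAM Journal on Computing*, 51(4):900–951, 2022.

[11] V. Madan, A. Nikolov, M. Singh, and U. Tantipongpipat. Maximizing determinants under matroid constraints. In *FOCS*, 2020.

[12] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. In *COLT*, 2019.

[13] A. Nikolov, M. Singh, and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. *Mathematics of Operations Research*, 47(2):847–877, 2022. Numbering follows arXiv:1802.08318.

[14] J. Oxley. *Matroid Theory*, second edition. Oxford University Press, 2011.

[15] E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 4:133–157, 1994.

[16] Y. Wang, A. W. Yu, and A. Singh. Computationally feasible near-optimal subset selection for linear regression under measurement constraints. *arXiv:1601.02068*, version of July 2016.

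## A Technical proofs

If $[n]$ is independent, then $S=[n]$ satisfies all the upper bounds claimed above. In the lemmas below, and whenever we apply them, we therefore assume that $[n]$ is dependent. A vector $\pi$ with slack $s$ then satisfies

$$\|\pi\|_1\le k-s. \tag{3}$$

### A.1 Proof of Proposition 3.1

For $\delta>0$, give $\beta$ the prior $\mathcal N\big(0,\sigma^2(\delta\Sigma_{[n]})^{-1}\big)$. Given $S$ and the observations, the posterior covariance is $\sigma^2\Sigma(\mathbf 1_S+\delta\mathbf 1)^{-1}$. So the conditional risk of any estimate is at least $\sigma^2f(\mathbf 1_S+\delta\mathbf 1)$.

Since $S$ and all singletons are independent, $(\mathbf 1_S+\delta\mathbf 1)/(1+\delta n)\in P$. The Bayes risk is therefore at least $\sigma^2f_{\rm opt}/(1+\delta n)$. Let $\delta\to0$. ∎

### A.2 Exchange lemmas

The first lemma separates the effect of the removed measurement from that of the added one.

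**Lemma A.1.** *Let $\Sigma\succ0$ and $V\succeq0$. Put*

$$\tau_i=\operatorname{tr}[\Sigma^{-1}A_i],\qquad g_i=\operatorname{tr}[\Sigma^{-1}V\Sigma^{-1}A_i],\qquad \Sigma'=\Sigma-A_i+A_j .$$

*(a) If $\tau_i<1$, then $\Sigma'\succ0$ and $\det\Sigma'\ge(1-\tau_i)(1+\tau_j)\det\Sigma$.*

*(b) If $\tau_i<\frac12$, then*

$$\operatorname{tr}[V\Sigma'^{-1}]-\operatorname{tr}[V\Sigma^{-1}]\le\frac{g_i}{1-2\tau_i}-\frac{g_j}{1+2\tau_j}.$$

*Proof.* Let $A=\Sigma^{-1/2}A_i\Sigma^{-1/2}$ and $B=\Sigma^{-1/2}A_j\Sigma^{-1/2}$. These are positive semidefinite, with traces $\tau_i$ and $\tau_j$.

(a) We have $0\prec I-A\preceq I$, so

$$\det(I-A+B)\ge\det(I-A)\,\big(1+\operatorname{tr}[(I-A)^{-1}B]\big)\ge(1-\tau_i)(1+\tau_j).$$

(b) The matrix $I-A+B$ is the average of the positive definite matrices $I-2A$ and $I+2B$. By operator convexity of the inverse,

$$
\begin{aligned}
(I-A+B)^{-1}&\preceq\tfrac12(I-2A)^{-1}+\tfrac12(I+2B)^{-1}\\
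&=I+A(I-2A)^{-1}-B(I+2B)^{-1}\\
&\preceq I+\frac{A}{1-2\tau_i}-\frac{B}{1+2\tau_j}.
\end{aligned}
$$

Take the trace against $\Sigma^{-1/2}V\Sigma^{-1/2}$. ∎

The second lemma turns slack into a gain.

**Lemma A.2.** *Let $S$ be a basis and let $\pi$ have slack $s$. Suppose $a_1,\dots,a_n\ge0$ satisfy $a_j\le a_i$ for every exchange $(i,j)$ at $S$. With $\gamma=\max_{j\notin S}a_j$,*

$$\sum_{i=1}^n\pi_ia_i\le\sum_{i\in S}a_i-s\gamma .$$

*Proof.* For $t\ge0$ let $E_t=\{i:a_i>t\}$. If $j\in E_t\setminus S$, then the circuit in $S+j$ lies inside $E_t$. Hence $E_t\cap S$ spans $E_t$, and $r(E_t)=|E_t\cap S|$.

For $t<\gamma$, the set $E_t$ contains an element outside $S$ and is therefore dependent. So $\pi(E_t)\le|E_t\cap S|-s$. For $t\ge\gamma$ we have $E_t\subseteq S$, so $\pi(E_t)\le|E_t\cap S|$. Integrate over $t\ge0$. ∎

**Lemma A.3.** *Let $\pi$ have slack $s\ge p$. Let $S$ be a basis with $\Sigma_S\succ0$ and $h(S)>p$. Then some exchange multiplies $\det\Sigma_S$ by at least $1+(h(S)-p)/k$.*

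*Proof.* Take $\Sigma=\Sigma_S$ in Lemma A.1, so that $\sum_{i\in S}\tau_i=p$ and $\sum_i\pi_i\tau_i=h(S)$. Let $\eta\ge0$ be the smallest number such that no exchange multiplies the determinant by more than $1+\eta$. Define

$$a_j=\max\Big\{0,\frac{1+\tau_j}{1+\eta}-1\Big\}\ \ (j\notin S),\qquad\gamma=\max_{j\notin S}a_j,\qquad a_i=(1+\gamma)\tau_i\ \ (i\in S).$$

Let $(i,j)$ be an exchange. If $\tau_i\ge1$ or $a_j=0$, then $a_j\le a_i$ trivially. Otherwise Lemma A.1(a) gives $(1-\tau_i)(1+a_j)\le1$, so $a_j\le\tau_i(1+a_j)\le a_i$. Lemma A.2 now yields

$$\sum_i\pi_ia_i\le(1+\gamma)p-s\gamma\le p.$$

Every $i\in[n]$ satisfies $\tau_i\le\eta+(1+\eta)a_i$. Using (3),

$$h(S)\le\eta\|\pi\|_1+(1+\eta)p\le p+\eta k .$$

Thus $\eta\ge(h(S)-p)/k>0$, and some exchange attains the factor $1+\eta$. ∎

The next lemma is the main step. The offset $N$ is zero except in the proof of Theorem 4.1.

**Lemma A.4.** *Let $\pi$ have slack $s$, let $S$ be a basis, and let $N$ be a symmetric matrix with $\Sigma=\Sigma_S-N\succ0$. For $V\succeq0$, define $\tau_i$ and $g_i$ as in Lemma A.1. Suppose*

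$$2\sum_i\pi_i\tau_i+2\sum_{i\in S}\tau_i\le s\qquad\text{and}\qquad D:=\sum_i\pi_ig_i-\sum_{i\in S}g_i>0. \tag{4}$$

*Then some exchange keeps $\Sigma$ positive definite and decreases $\operatorname{tr}[V\Sigma^{-1}]$ by at least $D/k$.*

*Proof.* Let $\eta\ge0$ be the smallest number such that no exchange keeping $\Sigma$ positive definite decreases $\operatorname{tr}[V\Sigma^{-1}]$ by more than $\eta$. Define

$$a_j=\max\Big\{0,\frac{g_j}{1+2\tau_j}-\eta\Big\}\ \ (j\notin S),\qquad\gamma=\max_{j\notin S}a_j,\qquad a_i=g_i+2\gamma\tau_i\ \ (i\in S).$$

Let $(i,j)$ be an exchange. If $\tau_i\ge\frac12$, then $a_i\ge\gamma\ge a_j$. Otherwise Lemma A.1(b) gives $a_j\le g_i/(1-2\tau_i)$, so $a_j\le g_i+2\tau_ia_j\le a_i$. By Lemma A.2,

$$\sum_i\pi_ia_i\le\sum_{i\in S}g_i+2\gamma\sum_{i\in S}\tau_i-s\gamma .$$

For $j\notin S$ we have

$$g_j\le(a_j+\eta)(1+2\tau_j)\le a_j+2\gamma\tau_j+\eta(1+2\tau_j).$$

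The last expression also bounds $g_j$ for $j\in S$, because there $g_j\le a_j$. Multiply by $\pi_j$, sum over all $j$, and use the previous display:

$$D\le\gamma\Big(2\sum_i\pi_i\tau_i+2\sum_{i\in S}\tau_i-s\Big)+\eta\Big(\|\pi\|_1+2\sum_i\pi_i\tau_i\Big).$$

By (4) the first bracket is at most $0$. By (3) and (4) the second is at most $k$. Hence $\eta\ge D/k>0$. ∎

### A.3 Proof of results for lossless post-processing

*Proof of Theorem 3.2.*

**Initialization.** A dependent set $E$ has $|E|>r(E)\ge4p+\frac12$. So the at most $p$ elements chosen first are independent, and they extend to a basis with $\Sigma_S\succ0$.

**Warm-up.** By Lemma A.3, each step multiplies $\det\Sigma_S$ by at least $1+1/(4k)$. The determinant never exceeds $\det\Sigma_{[n]}$, so the phase ends with $h(S)<K$. On rational input it takes polynomially many steps.

**Descent.** Suppose $h(S)<K$ and $f(S)>f(\pi)$, so that $\lambda>0$. We apply Lemma A.4 with $N=0$ and

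$$V=W+\lambda\Sigma(\pi),\qquad\text{for which}\qquad\operatorname{tr}[V\Sigma_S^{-1}]=f(S)+\lambda h(S).$$

The first condition in (4) reads $2h(S)+2p\le4p+\frac12$, which holds.

For the second condition, write $C=\Sigma_S^{-1}$. Expanding $(C-\Sigma(\pi)^{-1})\,\Sigma(\pi)\,(C-\Sigma(\pi)^{-1})\succeq0$ gives $C\Sigma(\pi)C-C\succeq C-\Sigma(\pi)^{-1}$. Therefore

$$
\begin{aligned}
D=\operatorname{tr}\big[V(C\Sigma(\pi)C-C)\big]&\ge\operatorname{tr}\big[V(C-\Sigma(\pi)^{-1})\big]\\
&=f(S)-f(\pi)+\lambda\,(h(S)-p)\\
&=\lambda(K-p)=\lambda/4 .
\end{aligned}
$$

So the next basis $S'$ satisfies $f(S')+\lambda h(S')\le f(S)+\lambda h(S)-\lambda/(4k)$. Since $f(S)+\lambda h(S)=f(\pi)+\lambda K$, this says

$$f(S')-f(\pi)\le\lambda\Big(K-h(S')-\frac1{4k}\Big). \tag{5}$$

If $f(S')\le f(\pi)$, the algorithm stops with a correct output. Otherwise (5) forces $h(S')<K$, so the invariant is preserved. Dividing (5) by $K-h(S')\in(0,K]$ shows that the next weight satisfies

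$$\lambda'\le\Big(1-\frac1{4kK}\Big)\lambda .$$

In particular no basis is visited twice, and the algorithm terminates. On rational input every positive value of $\lambda$ lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, so there are polynomially many steps. Each step examines at most $n^2$ exchanges. ∎

*Proof of Theorem 3.3.* Let $\mathcal M'$ consist of the sets that become independent in $\mathcal M$ after deleting at most $4p+1$ elements. It is the union of $\mathcal M$ with a uniform matroid, and hence a matroid [14]. Its rank function is

$$r'(E)=\min\{|E|,\ r(E)+4p+1\}.$$

Put $\theta=1/(2n)$, and for $\pi\in P$ let $\pi^\theta=(1-\theta)\pi+\theta\mathbf 1$. Then $\Sigma(\pi^\theta)\succeq\theta\Sigma_{[n]}\succ0$. If $E$ is dependent in $\mathcal M'$, then

$$\pi^\theta(E)\le r(E)+\tfrac12=r'(E)-\big(4p+\tfrac12\big).$$

So $\pi^\theta$ has slack $4p+\frac12$ in $\mathcal M'$.

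Choose $\Delta=2^{-\mathrm{poly}}$ such that every set $S$ with $f(S)>f([n])$ has $f(S)\ge f([n])+\Delta$. The function $\pi\mapsto f(\pi^\theta)$ is convex, and its value and gradient on $P$ are bounded by $2^{\mathrm{poly}}$. The polytope $P$ is full-dimensional and has a polynomial-time separation oracle. The ellipsoid method [9] therefore finds, in polynomial time, a rational $\pi\in P$ whose value is within $\theta\Delta$ of the minimum. By convexity of $f$, that minimum is at most $(1-\theta)f_{\rm opt}+\theta f([n])$.

Apply Theorem 3.2 to $\mathcal M'$ and $\pi^\theta$. The output $\hat S$ satisfies

$$f(\hat S)\le(1-\theta)f_{\rm opt}+\theta\big(f([n])+\Delta\big).$$

Suppose $f(\hat S)>f_{\rm opt}$. Since $f_{\rm opt}\ge f([n])$, we then have $f([n])+\Delta\le f(\hat S)$. The right side of the display is thus strictly less than $f(\hat S)$, a contradiction. The risk bound follows from Proposition 3.1. ∎

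### A.4 Proof of results for compound exchange

*Proof of Theorem 3.4.* The initialization is valid because $\kappa\ge p$. Since $[n]$ is dependent, $\kappa\le k$, so all finite values of $\Psi$ lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. The algorithm therefore stops after polynomially many steps. Let $S$ be its output.

Put $\mu=1/(\kappa-4p-1)$. By the stopping rule, no exchange decreases

$$\mu\log\Psi=\log f-2\mu\log\det\Sigma_S$$

by more than $\eta=\mu/(2k)$.

Use Lemma A.1 with $\Sigma=\Sigma_S$ and $V=W/f(S)$, so that $\sum_{i\in S}g_i=1$ and $\sum_{i\in S}\tau_i=p$. Consider an exchange $(i,j)$ with $\tau_i<\frac12$. We combine both parts of the lemma with the inequalities

$$\log u\le u-1,\qquad-\log(1-\tau_i)\le\frac{\tau_i}{1-2\tau_i},\qquad\log(1+\tau_j)\ge\frac{\tau_j}{1+2\tau_j},$$

and obtain

$$-\eta\le\frac{g_i+2\mu\tau_i}{1-2\tau_i}-\frac{g_j+2\mu\tau_j}{1+2\tau_j}.$$

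The last fraction is a convex combination of $g_j$ and $\mu$. Hence $t=\min\{g_j,\mu\}-\eta$ satisfies $t(1-2\tau_i)\le g_i+2\mu\tau_i$. Since $t\le\mu$, it follows that

$$\min\{g_j,\mu\}\le a_i:=g_i+4\mu\tau_i+\eta. \tag{6}$$

If $\tau_i\ge\frac12$ then $a_i\ge\mu$, so (6) holds for every exchange. Moreover,

$$\sum_{i\in S}a_i=1+4\mu p+\frac\mu2=\mu\Big(\kappa-\frac12\Big)<\mu\kappa. \tag{7}$$

Fix $j\notin S$. The circuit in $S+j$ has at least $\kappa+1$ elements, so at least $\kappa$ elements $i$ form an exchange with $j$. By (7), one of them has $a_i<\mu$, and (6) then gives $g_j<\mu$. Consequently $g_j\le a_i$ for every exchange $(i,j)$.

Set $a_j=g_j$ for $j\notin S$. Every $\pi\in P$ has slack $0$, so Lemma A.2 and (7) give

$$\sum_i\pi_ig_i\le\sum_i\pi_ia_i<\mu\kappa .$$

If $\Sigma(\pi)\succ0$, the Cauchy–Schwarz inequality gives

$$f(S)^2\le\operatorname{tr}\big[W\Sigma(\pi)^{-1}\big]\cdot\operatorname{tr}\big[W\Sigma_S^{-1}\Sigma(\pi)\Sigma_S^{-1}\big]=f(\pi)\,f(S)\sum_i\pi_ig_i .$$

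Thus $f(S)\le\mu\kappa f(\pi)$. Take the infimum over $\pi\in P$, and note that $\mu\kappa=1+\frac{4p+1}{\kappa-4p-1}$. ∎

### A.5 Proof of Theorem 4.1

For the analysis, change coordinates so that $\Sigma(\pi)=I$. We maintain a basis $S$ and a number $\ell\in[0,1-\epsilon]$ such that

$$\Sigma_S-\ell I\succ0\qquad\text{and}\qquad H:=\operatorname{tr}C\le4p/\epsilon,\qquad\text{where } C=(\Sigma_S-\ell I)^{-1}.$$

Steps 2 and 3 of Algorithm 1 establish this for $\ell=0$. While $\ell<1-\epsilon$, we do one of the following.

**If $H>2p/\epsilon$, make an exchange.** Apply Lemma A.4 with $N=\ell I$ and $V=I$. Here $\sum_i\pi_i\tau_i=H$ and $\sum_{i\in S}\tau_i=p+\ell H$. The first condition in (4) holds because $4H+2p\le18p/\epsilon$. Also,

$$D=\operatorname{tr}C^2-\big(H+\ell\operatorname{tr}C^2\big)\ge\frac{\epsilon H^2}{p}-H\ge H.$$

So some exchange keeps $\Sigma_S-\ell I\succ0$ and multiplies $H$ by at most $1-1/k$.

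**If $H\le2p/\epsilon$, raise $\ell$** by $\min\{\epsilon/(4p),\,1-\epsilon-\ell\}$. All eigenvalues of $\Sigma_S-\ell I$ are at least $1/H\ge\epsilon/(2p)$, so each of them keeps at least half its value. Thus $H$ at most doubles.

There are $O(p/\epsilon)$ raises, with $O(k)$ exchanges between consecutive ones. At the end, $\Sigma_S\succ(1-\epsilon)I$. ∎

### A.6 Proof of the lower bounds

*Proof of Proposition 4.2.* We use the following theorem of Petrank [15]. There is $\epsilon_0>0$ such that, given a family of triples on $3t$ points, it is NP-hard to distinguish between two cases:

- (yes) there are $t$ disjoint triples;
- (no) every collection of disjoint triples has at most $(1-\epsilon_0)t$ members.

Let $p=3t$, $c=\epsilon_0/7$, $\rho=2^{\lceil|q(p)|\rceil}$ and $\delta=1/((p+1)\rho)$. The first part of the matroid consists of the indicator vectors of the triples and has capacity $t$. The second part consists of $\delta e_1,\dots,\delta e_p$ and is unconstrained.

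Let $B=\delta I+\mathbf 1\mathbf 1^\top/p$. For each of these vectors $u$, the corresponding row is $(B^{-1}u)^\top$. Writing $U_S=\sum_{u\in S}uu^\top$, we have

$$f(S)=\operatorname{tr}\big[B^2U_S^{-1}\big]=\delta^2\operatorname{tr}U_S^{-1}+\frac{1+2\delta}{p}\,\mathbf 1^\top U_S^{-1}\mathbf 1 .$$

In the yes case, take $t$ disjoint triples and the whole second part. Then $U_S\succeq\delta^2I$ and $U_S\mathbf 1=(3+\delta^2)\mathbf 1$, so $f(S)\le p+1$.

In the no case, suppose $m$ triples cover all the points. List them in any order. Those that add three new points are disjoint, so $3t\le2m+(1-\epsilon_0)t$. Hence $m\ge t+\epsilon_0p/6>t+cp$.

So the triples in any permitted output $\hat S$ miss some point $a$, and $(U_{\hat S})_{aa}\le\delta^2$. If $U_{\hat S}$ is invertible, Cauchy–Schwarz gives $\mathbf 1^\top U_{\hat S}^{-1}\mathbf 1\ge1/(U_{\hat S})_{aa}$. Whether or not it is invertible,

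$$f(\hat S)\ge\frac1{p\delta^2}>\rho\,(p+1).$$

The instance has polynomial bit length, so an algorithm as in the statement would distinguish the two cases. ∎

*Proof of Proposition 4.3.* Let $m=p(p-1)/2$ and $d=p(p-1)$. For each pair $a<b$ in $[p]$, take a separate cycle of length $2p$ whose edges carry the rows $e_a+e_b$ and $e_a-e_b$ alternately. The vector $\pi\equiv\frac12$ is the average of two perfect matchings. We have

$$\Sigma(\pi)=dI,\qquad\Sigma_{[n]}=2dI,\qquad f(\pi)=p/d .$$

Let $S$ be a matching plus at most $m/4$ edges, and suppose $f(S)\le p/d$. Since $f(S)\ge p^2/\operatorname{tr}\Sigma_S=p^2/(2|S|)$, we get $|S|\ge mp$. So the matching is perfect on all but at most $m/4$ cycles. At most $m/4$ cycles contain an extra edge.

On each of the remaining cycles, of which there are at least $m/2$, the set $S$ is a perfect matching and $|(\Sigma_S)_{ab}|=p$. Therefore $\|\Sigma_S-dI\|_F^2\ge mp^2$. Also, $\operatorname{tr}(\Sigma_S-dI)=2(|S|-mp)\le m/2$.

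Sum the identity

$$\frac1\nu=\frac1d-\frac{\nu-d}{d^2}+\frac{(\nu-d)^2}{\nu d^2}$$

over the eigenvalues $\nu\le2d$ of $\Sigma_S$. This gives

$$f(S)-\frac pd\ge-\frac m{2d^2}+\frac{mp^2}{2d^3}>0,$$

because $p^2>d$. This contradicts $f(S)\le p/d$. ∎
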